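# Smoothness Thresholds for Honest Root-n Inference in Partially Linear IV Models with Nonsmooth Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pouzo (2009) handle a residual with mean-square continuity exponent $\kappa$ by requiring the unknown function of $d$ endogenous variables to have smoothness $s>d/\kappa$. We ask how much smoothness is needed by a confidence set that is honest over models with bounded densities and short at regular models. We study partially linear IV models with a known Hölder ball of order $s>d/2$, polynomial ill-posedness of degree $a\ge0$, and a family of residuals indexed by $\kappa\in[1/2,1)$. We prove that: (1) an honest set attains the efficient length if $s>\max\{a+d/2,\ d/(2\kappa)\}$ and the efficient instrument lies in a known class of moderate entropy; (2) the bound $d/(2\kappa)$ cannot be lowered when $d\ge4\kappa^2+6\kappa-1$, even if the linear regressor is randomized; (3) for quantile IV models with an exactly orthogonal instrument in a known finite-dimensional class, the root-$n$ threshold is $d$ for $d\ge3$, $\min\{2,(3+a)/2\}$ for $d=2$, and $(1-2a+\sqrt{4a^2+28a+17})/8$ for $d=1$; (4) below that threshold, our bounds give the exact exponent of the optimal length whenever $a(d-s)\le s^2$ or $d\ge5$.

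*JEL Classification:* C12; C14; C26

*Keywords:* Honest confidence sets; Nonsmooth residuals; Quantile IV regression; Ill-posed inverse problems; Donsker condition; Lower bounds

## 1 Introduction

Consider the conditional moment restriction
$$E[\rho(Z,\alpha_0)|X]=0,\qquad \rho(Z,\alpha)\equiv K\big(\theta Y_1+h(Y_2)-Y_3\big)-\gamma. \tag{1.1}$$
Here $Z=(Y_1,Y_2,Y_3,X)$, $\alpha=(\theta,h)$, and $\gamma\in(0,1)$ is known. The scalar $Y_1$ and the $d$-vector $Y_2$ may both be endogenous. We take
$$K(u)=0\ \text{ for }u<0,\qquad K(u)=\min\{u,1\}^{\kappa-1/2}\ \text{ for }u\ge0,\qquad \kappa\in[1/2,1).$$
For $\kappa=1/2$, $K$ is an indicator and (1.1) is the partially linear quantile IV model. In general $\int|K(u+y)-K(u)|^2du\le C|y|^{2\kappa}$, so $\kappa$ plays the role of the exponent in Assumption 3.1(i) of Chen and Pouzo (2009).

Chen and Pouzo (2009) extend the efficiency theory of Ai and Chen (2003) to nonsmooth residuals. They let the conditional mean of the residual supply the missing smoothness, at the cost of requiring $h_0$ to have smoothness $s>d/\kappa$. In their quantile example this becomes $s>\max\{a+d/2,\ 2d\}$, together with a bounded derivative of the error density. Later methods, including Chen and Pouzo (2015), Chernozhukov, Newey and Santos (2023), and the sample splitting of Chernozhukov et al. (2018), also rest on a smooth conditional mean. The restriction (1.1) does not provide one. Chernozhukov, Hansen and Jansson (2009) do without it in parametric quantile models, but their subvector inference uses projection and is conservative.

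The closest lower bound that we know is due to Ai, Chen and Wu (2027). For tests of restrictions on a nonparametric quantile IV function, they show that the indicator contributes a term $n^{-s/(s+d)}$, up to logarithms, to the $L^2$ separation rate. That rate is always slower than $n^{-1/2}$, so it does not tell us when a scalar coefficient has a root-$n$ confidence set.

We answer this question for sets whose coverage does not rely on a smooth density. **First**, we prove a lower bound on their expected length. It holds at smooth models in which $Y_1$ is randomized. **Second**, we construct such a set with efficient length under the condition $s>\max\{a+d/2,\ d/(2\kappa)\}$ and the regularity assumptions of Section 2. The condition $s>d/(2\kappa)$ is the one that makes the bracketing integral of the residual class finite. Our lower bound shows that this Donsker-type threshold is unavoidable when $d\ge4\kappa^2+6\kappa-1$, which for quantiles means $d\ge3$. **Third**, we find the threshold for quantile models in every dimension, given an exactly orthogonal instrument from a finite-dimensional class. For $d\le2$ it can lie strictly below the Donsker threshold, and it then increases with the degree of ill-posedness.

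The lower bound hides a change in $\theta$ by moving probability across a thin strip around the graph of $h$. The location of this graph is uncertain, and more so when the problem is more ill-posed. Two independent candidate graphs rarely agree in both height and slope, and we quantify this by a Plancherel identity at a sequence of scales. The use of common random signs in two nuisance functions follows Robins et al. (2009). Overlap calculations for random paths appear in Arias-Castro et al. (2008), and the passage from tests to expected length is due to Pratt (1961). The upper bound widens a score test by an estimated bound on its bias. Liu, Mukherjee and Robins (2020) use U-statistics to assess bias in a related way.

Section 2 states the assumptions. Sections 3 and 4 give the lower and upper bounds, and Section 5 combines them for quantiles. The appendix contains the proofs.

**Notation.** We write $\ell\equiv\log n$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set, $\|\cdot\|_2$ is the norm of $L^2([0,1]^d)$, and $\|\alpha\|\equiv|\theta|+\|h\|_2$. The operator $\Pi_b$ averages over dyadic cubes of side $b$. The constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n$ or on the law of the data.

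## 2 Honest Confidence Sets

Let $\Theta=[-1,1]$, let $\mathcal H$ be the unit Hölder ball of order $s>d/2$ on $[0,1]^d$, and let $\mathcal A\equiv\Theta\times\mathcal H$. We fix three more objects:

- a constant $B$;
- vectors $p^J(X)\in\mathbb R^J$, $J\ge2$, of known functions with $|p^J|^2\le BJ$;
- a uniformly bounded class $\mathcal G$ of functions of $X$, whose sup-norm entropy at radius $x\le1$ is $O(x^{-q})$ for some $q<2$.

For example, $\mathcal G$ may be a Hölder ball of order above $\dim(X)/2$ on a cube. We call $\mathcal G$ *finite-dimensional* if its linear span is.

**Assumption 2.1.** *(i) The data are i.i.d., $|Y_1|\le1$, $Y_2\in[0,1]^d$, and (1.1) holds with $\alpha_0\in\mathcal A$; (ii) the densities $f_{Y_2}$ and $f_{Y_3|Y_1,Y_2,X}$ are bounded by $B$; (iii) the eigenvalues of $E[p^Jp^{J\prime}]$ are at most $B$.*

Let $\mathcal P$ be the class of laws satisfying Assumption 2.1, each paired with its $\alpha_0$. Identification is not required. Fix $\tau\in(0,1)$, and let $z$ be the standard normal quantile of order $1-\tau/2$. A confidence set $C_n\subseteq\Theta$ is *honest* if
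$$\liminf_{n}\ \inf_{\mathcal P}\ \Pr(\theta_0\in C_n)\ge1-\tau.$$

We judge length on smaller classes. Put $U\equiv Y_3-\theta_0Y_1-h_0(Y_2)$ and $f_K(u)\equiv\int f_{U|Y_1,Y_2,X}(u-x)\,dK(x)$. In the quantile model $f_K$ is the conditional density of $U$.

**Assumption 2.2.** *(i) $f_{Y_3|Y_1,Y_2,X}$ is $B$-Lipschitz in $y_3$; (ii) for all $\alpha\in\mathcal A$ and $J\ge2$,*
$$\|\alpha-\alpha_0\|\le B\big(J^{a/d}\,|E[p^J(X)\rho(Z,\alpha)]|+J^{-s/d}\big);$$
*(iii) there is $g_0\in\mathcal G$ with $E[g_0(X)f_K(0)Y_1]=1$ and $E[g_0(X)f_K(0)|Y_2]=0$.*

Part (ii) is a global, uniform bound on the sieve measure of ill-posedness. Write $\sigma_P^2\equiv E[g_0(X)^2\rho(Z,\alpha_0)^2]$. Suppose the information bound $V_0$ of Chen and Pouzo (2009, Section 4.1) is positive. Their normalized efficient instrument $V_0^{-1}D_{w_0}(X)/\Sigma_0(X)$ then satisfies both equations in (iii). If it belongs to $\mathcal G$ we may take it as $g_0$, and $\sigma_P^2=V_0^{-1}$.

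**Assumption 2.3.** *The instrument $g_0$ is exactly orthogonal: $E[g_0(X)|U,Y_2]=0$.*

This holds when $g_0$ is a centered function of an instrument independent of $(U,Y_2)$. The linear regressor in the Monte Carlo design of Chen and Pouzo (2009) is such an instrument.

Let $\mathcal R\subseteq\mathcal P$ consist of the laws satisfying Assumption 2.2. Let $\mathcal R_0\subseteq\mathcal R$ consist of those also satisfying Assumption 2.3.

## 3 A Lower Bound on Length

A lower bound requires $\mathcal R_0$ to be rich enough. The following specification suffices.

**Assumption 3.1.** *(i) $X=(X_1,X_2)\in[-1,1]\times[0,1]^d$; (ii) $p^J$ consists of $X_1$ and the $L^2$-normalized indicators, evaluated at $X_2$, of the finest dyadic grid with fewer than $J$ cubes, padded with zeros; (iii) $\mathcal G\supseteq\{cX_1:|c|\le B\}$, and $B$ exceeds a constant depending on $(s,a,d,\gamma,\kappa)$.*

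Define
$$\beta\equiv\frac{s}{2s+2a+d},\qquad \chi\equiv\max\Big\{1,\ 1+d-\frac ds\Big\},\qquad e_1\equiv\frac{s}{s+d},\qquad e_2(x)\equiv\frac{2+x\chi}{2+d/s+\chi},$$
$$\nu\equiv\min\Big\{\frac12,\ \Big(\kappa+\frac12\Big)\max\{e_1,e_2(\beta)\}\Big\}. \tag{3.1}$$
Here $n^{-\beta}$ is the usual rate for estimating $h_0$.

**Theorem 3.1.** *Let $s>d/2$, $a\ge0$, $\kappa\in[1/2,1)$, and let Assumption 3.1 hold. Then every honest $C_n$ satisfies*
$$n^{\nu'}\sup_{\mathcal R_0}E|C_n|\to\infty\qquad\text{for all }\nu'>\nu.$$

The proof uses coverage only at laws for which $h_0$ is infinitely differentiable and the conditional density of $Y_3$ is infinitely differentiable in $y_3$. These densities are within a factor $1+o(1)$ of one fixed density. What they lack is a uniform bound on their derivatives.

The source of the difficulty is the need to verify orthogonality. On $\mathcal R_0$ we have $E[g_0(X)\rho(Z,\theta_0,h)]=0$ for every $h$, so estimating $h_0$ causes no bias. An honest procedure has to learn this from the data.

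## 4 Attaining the Bound

### 4.1 The confidence set

Let $m=\lfloor n/\ell\rfloor$. Let $\mathbb P_1,\mathbb P_2,\mathbb P_3$ be the averages over disjoint subsamples of sizes $m$, $m$ and $n-2m$. Set
$$\delta\equiv\max\{m^{-(s+a)/(2s+2a+d)},\ m^{-s/(s+d)}\},\qquad J\equiv\lceil\delta^{-d/(s+a)}\rceil,\qquad r\equiv\ell^3\delta^{s/(s+a)}.$$
Then $r=n^{-\bar\beta+o(1)}$, where
$$\bar\beta\equiv\min\Big\{\beta,\ \frac{s^2}{(s+a)(s+d)}\Big\}.$$
We have $\bar\beta=\beta$ exactly when $a(d-s)\le s^2$. The procedure has one further tuning parameter, a precision $t=n^{-e}$.

*Step 1: localization.* Take a minimal $\delta$-net of $\mathcal A$ in the norm $|\theta|+\|h\|_\infty$. Keep the points with $|\mathbb P_1[p^J\rho(\cdot,\alpha)]|\le\ell^2\delta$. If none remain, or their $\|\cdot\|$-diameter exceeds $r/2$, report $\Theta$. Otherwise let $\hat\alpha=(\hat\theta,\hat h)$ be the first of them.

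*Step 2: a bound on the bias.* Put $U_\theta\equiv Y_3-\theta Y_1-\hat h(Y_2)$ and $\mathcal D\equiv\{\Delta\in2\mathcal H:\|\Delta\|_2\le r\}$. We use one of two statistics. With $\mathcal D_t\subseteq\mathcal D$ a minimal sup-norm $t$-net, the *scan bound* is
$$\hat\Omega_\theta(g)\equiv\max_{\Delta\in\mathcal D_t}\big|\mathbb P_2\big[g(X)\{K(\Delta(Y_2)-U_\theta)-K(-U_\theta)\}\big]\big|. \tag{4.1}$$

The *quadratic bound* is for $\kappa=1/2$. Let $\epsilon_j=2^{-j}r$ for $0\le j\le j_*$, where $\epsilon_{j_*}\in(t/2,t]$. Let $b_j$ be the largest power of $1/2$ not exceeding $\epsilon_j^{1/s}(\epsilon_j/r)^{(\chi-1)/d}$. A level-$j$ box is a set $A=(i\epsilon_j,(i+1)\epsilon_j]\times I$ that meets $[-3,3]\times[0,1]^d$, where $i$ is an integer and $I$ is a dyadic cube of side $b_j$. Its weight is $w_A\equiv(1+\inf_{(u,v)\in A}|u|/r)^{-1}$. Define
$$N_j(g)\equiv\sum_{A\text{ of level }j}\frac{w_A}{|A|}\Big(E[g(X)1_A(U_\theta,Y_2)]\Big)^2.$$
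Let $\hat N_j(g)$ be its unbiased second-order U-statistic on the second subsample, and set
$$\hat\Omega_\theta(g)\equiv\sum_{j\le j_*}\sqrt{\epsilon_j\max\{\hat N_j(g),0\}}. \tag{4.2}$$

*Step 3: the instrument and the test.* Define
$$\hat\Lambda(g)\equiv\ell^2\,\mathbb P_2\big[g\{\rho(\cdot,\hat\theta+\ell^{-2},\hat h)-\rho(\cdot,\hat\alpha)\}\big],\qquad \hat v(g)^2\equiv\mathbb P_2[g^2\rho(\cdot,\hat\alpha)^2]+1/\ell.$$
Let $\hat g_\theta$ minimize $\hat v(g)^2+\hat\Omega_\theta(g)/t$, to within $1/n$, subject to $|\hat\Lambda(g)-1|\le1/\ell$. We search over a countable dense subset of $\mathcal G$, so the choice can be made measurably. If no $g$ is feasible, report $\Theta$. Otherwise report
$$C_n\equiv\Big\{\theta\in\Theta:\ |\theta-\hat\theta|\le r,\ \ \big|\mathbb P_3[\hat g_\theta\,\rho(\cdot,\theta,\hat h)]\big|\le\frac{z\,\hat v(\hat g_\theta)}{\sqrt{n-2m}}+\ell\big(\hat\Omega_\theta(\hat g_\theta)+t\big)\Big\}. \tag{4.3}$$

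### 4.2 Coverage and length

We say that $C_n$ has *Wald length* on a class $\mathcal R'$ if
$$\limsup_n\ \sup_{\mathcal R'}\big\{\sqrt n\,E|C_n|-2z\sigma_P\big\}\le0.$$
When $g_0$ is the efficient instrument, this is the length of the efficient Wald interval.

**Theorem 4.1.** *Let $s>d/(2\kappa)$. Use the scan bound, with $e>1/2$ sufficiently close to $1/2$. Then $C_n$ is honest and has Wald length on $\mathcal R_0$. If also $s>a+d/2$, it has Wald length on $\mathcal R$.*

**Theorem 4.2.** *Let $\kappa=1/2$ and $d/2<s\le d$. Use either the scan bound with $0<e<e_1$, or, if $\mathcal G$ is finite-dimensional, the quadratic bound with $\bar\beta<e<e_2(\bar\beta)$. Then $C_n$ is honest and*
$$\sup_{\mathcal R_0}E|C_n|\lesssim n^{-1/2}+\ell^2n^{-e}.$$
*If also $1/2<e<1/2+\bar\beta$, it has Wald length on $\mathcal R_0$.*

**Corollary 4.1.** *Let Assumption 3.1 hold, and let $d\ge4\kappa^2+6\kappa-1$ and $a\ge0$. If $s>d/(2\kappa)$, some honest set has Wald length on $\mathcal R_0$. If $d/2<s<d/(2\kappa)$, there is $c>0$ such that every honest set has $\sup_{\mathcal R_0}E|C_n|\ge n^{-1/2+c}$ for large $n$.*

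The dimension condition holds for every $\kappa\in[1/2,1)$ once $d\ge9$.

## 5 The Quantile IV Model

Let $\kappa=1/2$ and define
$$s^*(a,d)\equiv\begin{cases}\big(1-2a+\sqrt{4a^2+28a+17}\big)/8,&d=1,\\ \min\{2,(3+a)/2\},&d=2,\\ d,&d\ge3.\end{cases}$$

**Proposition 5.1.** *Let $\kappa=1/2$, $s>d/2$ and $a\ge0$. Let Assumption 3.1 hold with $\mathcal G$ finite-dimensional.*

*(1) If $s>s^*(a,d)$, some honest set has Wald length on $\mathcal R_0$.*

*(2) If $s<s^*(a,d)$, then $\nu<1/2$, so no honest set has root-$n$ expected length on $\mathcal R_0$.*

*(3) Suppose $a(d-s)\le s^2$ or $d\ge5$. Then $\nu$ is the exact exponent: honest sets with $\sup_{\mathcal R_0}E|C_n|=O(n^{-\nu'})$ exist for every $\nu'<\nu$ and for no $\nu'>\nu$.*

**Remark 5.1.** (1) For $d=1$ the threshold is $(1+\sqrt{17})/8\approx0.640$ at $a=0$. It equals $3/4$ at $a=1$ and tends to $1$ as $a\to\infty$. Ill-posedness therefore affects honest inference even on the coefficient of a randomized regressor.

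(2) Suppose $d\ge3$ and $a\le d/2$. Under Assumption 3.1, Theorems 3.1 and 4.1 also give the threshold $s=d$ on the larger class $\mathcal R$, with $\mathcal G$ possibly infinite-dimensional. For honest sets under our assumptions, the term $2d$ in Condition 5.7(i) of Chen and Pouzo (2009) can thus be replaced by $d$, and by nothing smaller.

## 6 Conclusion

A nonsmooth residual leaves the formula for the efficiency bound unchanged, but it limits when an honest confidence set can reach that bound. Our lower bound concerns honest sets and does not conflict with pointwise limit theorems. Our upper bound uses a different procedure from penalized sieve minimum distance. It requires $\mathcal H$ and $a$ to be known, and we make no claim that it is fast to compute.

Several cases remain open. We do not decide whether root-$n$ length is attainable at $s=s^*$, or whether $s>a+d/2$ is needed on $\mathcal R$. Our bounds on the quantile length exponent need not match when $d\le4$ and $a(d-s)>s^2$. For $\kappa>1/2$, our bounds on the threshold need not match when $d<4\kappa^2+6\kappa-1$.

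## A Mathematical Appendix

**Lemma A.1.** *Let $\Delta\in2\mathcal H$. If $s\le1$, then $\|\Delta-\Pi_b\Delta\|_2\lesssim b^s$. If $s>1$, then $\|\Delta-\Pi_b\Delta\|_2\lesssim b\|\Delta\|_2^{1-1/s}$. In both cases $\|\Delta\|_2\lesssim\|\Pi_b\Delta\|_2+b^s$.*

**Proof of Lemma A.1:** The case $s\le1$ is immediate. For $s>1$, Poincaré's inequality gives $\|\Delta-\Pi_b\Delta\|_2\lesssim b\|\nabla\Delta\|_2$. On cubes of side $y$, Taylor polynomials approximate $\Delta$ to within $Cy^s$ and $\nabla\Delta$ to within $Cy^{s-1}$. Equivalence of norms on polynomials then gives $\|\nabla\Delta\|_2\lesssim y^{-1}\|\Delta\|_2+y^{s-1}$. Take $y\asymp\|\Delta\|_2^{1/s}$. The last claim follows from Young's inequality. *Q.E.D.*

**Proof of Theorem 3.1:** Write $Y=Y_3$, $V=Y_2$, $W=X_2$, and take $Y_1=X_1=D$. The symbols $b_j$, $\epsilon$, $e$ and $t$ are local to this proof.

STEP 1: *Regular laws.* Let $W$ be uniform on $[0,1]^d$. Let $L$ be independent of $W$, with $\Pr(L\ge l)=2^{-la}$ for $l=0,1,\dots$. Draw $V$ uniformly from the dyadic cube of side $2^{-L}$ containing $W$; for $a=0$ take $V=W$. Then $V$ is uniform.

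The operator $Th(W)\equiv E[h(V)|W]$ fixes constants and multiplies the range of $\Pi_{2^{-l}}-\Pi_{2^{1-l}}$ by $2^{-la}$. Hence $\|\Pi_bT\Delta\|_2\ge b^a\|\Pi_b\Delta\|_2$.

Let $D$ be uniform on $[-1,1]$. Let $Y$ have a smooth, compactly supported density $f_0$ that equals a constant $f>0$ on $[-7,7]$ and satisfies $\int K(-y)f_0(y)dy=\gamma$. Let $P_0$ make $D$, $Y$ and $(V,W)$ independent.

Choose smooth functions $\omega_1$ and $\omega_2$, supported in $\{5\le|y|\le6\}$ and $\{3\le|y|\le4\}$ respectively. Let each integrate to $1$ over the negative half-line and to $-1$ over the positive half-line. For $G\in\mathcal H$ with small sup norm, let $P_G$ have density $1-\omega_1(Y)TG(W)$ relative to $P_0$. Under $P_G$,
$$E[K(x-Y)|D,V,W]=\gamma+f\{x-TG(W)\},\qquad |x|\le2. \tag{A.1}$$
So (1.1) holds with $\alpha_0=(0,G)$, and $E[\rho(Z,\alpha)|X]=f\{\theta D+T(h-G)(W)\}$.

With $b\asymp J^{-1/d}$, it follows that $|E[p^J\rho(Z,\alpha)]|\gtrsim|\theta|+b^a\|\Pi_b(h-G)\|_2$. Lemma A.1 now gives Assumption 2.2(ii). The other assumptions are immediate with $g_0=3D/f$, since $D$ is independent of $(Y,V,W)$. Thus $P_G\in\mathcal R_0$.

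STEP 2: *A random function $G$.* Fix $e>\max\{e_1,e_2(\beta)\}$. Since $\beta<e_1$, we can pick $\beta'\in(\beta,e)$ with $e>e_2(\beta')$. For a large fixed integer $M$, take powers of two $b_0\asymp n^{-\beta'/s}$ and $R\asymp n^{(e-\beta')/(sM)}$. With a small constant $c_0$, put
$$b_j=b_0R^{-j},\qquad \epsilon=c_0b_M^s\asymp n^{-e},\qquad k=b_M^{-d},\qquad \lambda=n\epsilon/k.$$
For some $c>0$,
$$nb_0^{2s+2a+d}+n^2\epsilon^4/k+\lambda^2R^{s\chi}\max\{1,kR^{-s\chi M}\}=O(n^{-c}). \tag{A.2}$$
The first term is small because $\beta'>\beta$. The second is small because $e>e_1>2s/(4s+d)$. For the third, both
$$\lambda\asymp n^{1-e(1+d/s)}\quad\text{and}\quad\lambda^2kR^{-s\chi M}\asymp n^{2+\beta'\chi-e(2+d/s+\chi)}$$
have negative exponents that do not depend on $M$. A large $M$ therefore absorbs the factor $R^{s\chi}$.

Choose finitely many functions $\varphi_i\in C_c^\infty((-1,2)^d)$ with two properties:

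(a) each integrates to zero over every unit lattice cube;

(b) on every sufficiently small subcube of $[0,1]^d$, some $d+1$ of them coincide with $1,v_1,\dots,v_d$.

To construct them, cover $[0,1]^d$ by finitely many open balls of radius $1/10$ centered in it. Multiply $1,v_1,\dots,v_d$ by cutoffs that equal one on such a ball and vanish outside the doubled ball. Then correct the integral over each lattice cube by a bump outside the doubled ball.

Let the coefficients $\xi_{j,\mathbf z,i}$ be i.i.d. uniform on $[-1,1]$, and define on $[0,1]^d$
$$G(v)=\sum_{j=0}^{M-1}\ \sum_{\mathbf z\in\{0,\dots,b_j^{-1}-1\}^d}\ \sum_i c_0b_j^s\,\xi_{j,\mathbf z,i}\,\varphi_i(v/b_j-\mathbf z).$$
We call $j$ the *level* of a coefficient.

Take $\phi\in C_c^\infty((-1,1)^d)$ with $\sum_{\mathbf z\in\mathbb Z^d}\phi(\cdot-\mathbf z)^2=1$. With independent random signs $\sigma_{\mathbf z}$, put
$$S(v)=\sum_{\mathbf z\in\mathbb Z^d}\sigma_{\mathbf z}\,\phi(v/b_M-\mathbf z).$$
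Then $|S|\le2^d$, $ES(v)=0$ and $ES(v)^2=1$. Each level of $G$, and also $\epsilon S$, has Hölder norm $O(c_0)$. So $G$ and $G+\epsilon S$ lie in $\mathcal H$ when $c_0$ is small.

STEP 3: *Alternatives with slope $t$.* Let $K_0(u)=1\{u\ge0\}u^{\kappa-1/2}$. There is $\psi\in C_c^\infty(\mathbb R)$ with
$$(K_0*\psi)(x)=x\ \text{ for }|x|\le2^d+1,\qquad \int y^l\psi(y)dy=0\ \text{ for }0\le l\le d.$$
Indeed, take $\Psi\in C_c^\infty(\mathbb R)$ equal to $x$ on that interval. Let $K_1(u)=1\{u>0\}u^{1/2-\kappa}$. By the beta integral, $K_0*K_1$ is a positive multiple of $\max\{u,0\}$. Hence a multiple $\psi$ of $K_1*\Psi''$ solves $K_0*\psi=\Psi$. This $\psi$ is smooth and vanishes far to the left. Its values to the right of $2^d+1$ do not affect the required identity, so we may alter them to obtain compact support and the vanishing moments.

For $0\le t\le t_n\equiv\epsilon^{\kappa+1/2}/\ell$, define
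$$\eta=-\frac{tD\,S(V)}{\epsilon^{\kappa+1/2}}\,\psi\Big(\frac{Y-G(V)}{\epsilon}\Big)+\omega_2(Y)\Upsilon,\qquad \Upsilon=\Big(\frac{t^2D^2}{\epsilon}-\epsilon\Big)S(V)+tD\{S(V)^2-1\}.$$
Then $\|\eta\|_\infty\to0$ and $\int\eta\,dy=0$, and $\eta$ vanishes for $|Y|>4$. Let $Q_t$ have density $1-\omega_1(Y)TG(W)+\eta$ relative to $P_0$.

Put $h=G+\epsilon S$. For large $n$, the homogeneity of $K$ near zero gives
$$\int K(tD+h(V)-y)\,\eta\,dy=-tDS\,(S+tD/\epsilon)+\Upsilon=-\epsilon S-tD.$$
By (A.1), under $Q_t$ we therefore have
$$E[\rho(Z,t,h)|D,V,W]=f\{G(V)-TG(W)\}.$$
This has conditional mean zero given $X$. So $Q_t\in\mathcal P$, with $\theta_0=t$.

Let $\bar P$ and $\bar Q_t$ be the averages of $P_G^n$ and $Q_t^n$ over $(\xi,\sigma)$. We show that their total variation distance tends to zero, uniformly in $t\le t_n$.

STEP 4: *Conditioning on the tails.* Let $\mathcal T$ record the observations with $|Y_i|>4$ and their indices. It has the same law under $\bar P$ and $\bar Q_t$. Given $\mathcal T$, the signs remain uniform and independent of $\xi$. The posterior density of $\xi$ is proportional to
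$$\mathcal L(\xi)=\prod_i\{1-\omega_1(Y_i)TG_\xi(W_i)\}.$$

Let $\varphi$ be the function multiplying one coefficient in $G$. By (a), $|T\varphi|\lesssim b_0^{s+a}$, and $T\varphi$ is supported in $3^d$ adjacent cubes of its own level. Also $\|TG_\xi\|_\infty\lesssim b_0^{s+a}$. Uniformly in $\xi$, the corresponding partial derivative of $\log\mathcal L$ is therefore bounded in absolute value by
$$\Big|\sum_i\omega_1(Y_i)T\varphi(W_i)\Big|+Cb_0^{s+a}\sum_i|T\varphi(W_i)|.$$
Under any $P_G$ in the mixture, each of these sums, including its prefactor, has mean and variance $O(nb_0^{2s+2a+d})$. Its summands are $O(b_0^{s+a})$.

There are only polynomially many coefficients. By (A.2) and Bernstein's inequality, the event $\mathcal E$ that every partial derivative of $\log\mathcal L$ is everywhere bounded by $1/4$ has probability tending to one. On $\mathcal E$ the posterior has the following property:

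(D) For any set $\mathcal I$ of coefficients, their conditional density given any collection of the others is at most $\exp(\#\mathcal I/2)$ times their prior density.

When we condition on all the others, (D) holds because $\log\mathcal L$ varies by at most $\#\mathcal I/2$. The general case follows by averaging.

Given $\mathcal T$, the remaining $n'\le n$ observations are i.i.d. under $\bar P$, with law $P^\circ\equiv P_0(\cdot\mid|Y|\le4)$. Under $\bar Q_t$, their likelihood ratio is the posterior mean of $\prod_i(1+\eta(Z_i))$. Its second moment is
$$E(1+\langle\eta,\eta'\rangle)^{n'}\le E\exp(n'\langle\eta,\eta'\rangle). \tag{A.3}$$
Here $\eta$ and $\eta'$ are independent posterior draws, and the inner product is that of $L^2(P^\circ)$. It suffices to show that the right side of (A.3) is at most $1+o(1)$ on $\mathcal E$.

STEP 5: *Averaging the signs.* Let $\Gamma(x)=\int\psi(y)\psi(y+x)dy$. The two parts of $\eta$ have disjoint supports in $y$, so
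$$8\langle\eta,\eta'\rangle=\int\Big\{\frac{t^2}{3\epsilon^{2\kappa}}\,SS'\,\Gamma\Big(\frac{G-G'}{\epsilon}\Big)+\Big(\int\omega_2^2\Big)E_D[\Upsilon\Upsilon']\Big\}dv.$$
Write $\langle\eta,\eta'\rangle=\sum_{\mathsf c}\zeta_{\mathsf c}$ by splitting the integral over the $k$ dyadic cubes $\mathsf c$ of side $b_M$. Given $(G,G')$, each $\zeta_{\mathsf c}$ has mean zero and depends only on the signs at the vertices of $\mathsf c$. Define
$$F_{\mathsf c}=\sum_{\mathbf z,\mathbf z'}\Big\{k\int_{\mathsf c}\phi(v/b_M-\mathbf z)\,\phi(v/b_M-\mathbf z')\,\Gamma\Big(\frac{G-G'}{\epsilon}\Big)dv\Big\}^2,\qquad F=\sum_{\mathsf c}F_{\mathsf c}.$$
The first sum has at most $4^d$ nonzero terms, so $F_{\mathsf c}\lesssim1$. Since $t^2\epsilon^{-2\kappa}\le\epsilon$ and $|\Upsilon|\lesssim\epsilon$, we have $\zeta_{\mathsf c}^2\lesssim k^{-2}(\epsilon^2F_{\mathsf c}+\epsilon^4)$.

Within each of the $2^d$ parity classes of cubes, the $\zeta_{\mathsf c}$ are independent given $(G,G')$. Hölder's inequality and Hoeffding's lemma give
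$$E_{\sigma,\sigma'}\exp(n'\langle\eta,\eta'\rangle)\le\exp\big(C\lambda^2F+Cn^2\epsilon^4/k\big). \tag{A.4}$$

STEP 6: *Overlap on one cube.* Fix $j<M$. We claim that the prior average of $F_{\mathsf c}$ over the level-$j$ coefficients, with all other coefficients held at arbitrary values, is
$$O\big(R^{-s\chi(M-j)}\big). \tag{A.5}$$

By (b), some $d+1$ level-$j$ coefficients contribute an affine function $x_0+x\cdot v$ to $G$ on $\mathsf c$. The prior density of $(x_0,x)$ is $O(b_j^{d-s(1+d)})$. Fix all the other coefficients. Each term of $F_{\mathsf c}$ is then $H(x_0,x)^2$, where
$$H(x_0,x)=k\int_{\mathsf c}w(v)\,\Gamma\Big(\frac{\Delta_0(v)+x_0+x\cdot v}{\epsilon}\Big)dv$$
for fixed functions $\Delta_0$ and $w$ with $|w|\le1$.

Apply Plancherel's identity first in $x_0$ and then in $x$. The function $\Delta_0$ enters only through a factor of modulus one, so
$$\iint H^2\,dx_0\,dx=Ck^2\Big(\int_{\mathsf c}w^2\Big)\int\epsilon^2|\hat\Gamma(\epsilon u)|^2|u|^{-d}du\lesssim k\epsilon^{1+d}.$$
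The last integral converges because $\psi$ has vanishing moments. Multiplying by the density bound gives
$$EH^2\lesssim(\epsilon/b_j^s)^{1+d-d/s}.$$
Jensen's inequality and integration over $x_0$ alone give the second bound $EH^2\lesssim\epsilon/b_j^s$. Since $\epsilon/b_j^s=c_0R^{-s(M-j)}$, the two bounds prove (A.5).

STEP 7: *Combining the levels.* For $-1\le j\le M-1$, let $F^{(j)}$ be the prior average of $F$ over the levels above $j$ in both copies. Thus $F^{(M-1)}=F$, and (A.5) gives $F^{(-1)}\lesssim kR^{-s\chi M}$.

For $j\ge0$, write $F^{(j)}=\sum_IF_I^{(j)}$ by grouping the cubes $\mathsf c$ into dyadic cubes $I$ of side $b_j$. Use (A.5) at level $j+1$, or $F_{\mathsf c}\lesssim1$ if $j=M-1$. Together with (A.2), this gives
$$\lambda^2F_I^{(j)}\lesssim\lambda^2R^{d(M-j)-s\chi(M-j-1)}\le\lambda^2R^{s\chi}\max\{1,kR^{-s\chi M}\}\to0.$$

Condition on the levels below $j$. Each $F_I^{(j)}$ then depends on a bounded number of level-$j$ coefficients. Split the cubes $I$ into $3^d$ classes according to their coordinates modulo 3. Within a class, these sets of coefficients are disjoint.

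Fix a constant $A>0$. For large $n$ we have $\exp(3^dA\lambda^2F_I^{(j)})\le1+2\cdot3^dA\lambda^2F_I^{(j)}$. Expand the product of the right sides over one class, and apply (D) to each of the resulting nonnegative terms. The posterior mean of the product is at most
$$\prod_I\big(1+CA\lambda^2E_{\rm prior}F_I^{(j)}\big),$$
where $E_{\rm prior}$ averages over level $j$. Hölder's inequality across the classes now yields
$$E_{\rm post}\big[\exp(A\lambda^2F^{(j)})\,\big|\,\text{levels below }j\big]\le\exp(CA\lambda^2F^{(j-1)}).$$
Applying this $M$ times gives $E_{\rm post}\exp(A\lambda^2F)\le\exp(C^MA\lambda^2F^{(-1)})\to1$. With (A.2)–(A.4), this proves that the total variation distance between $\bar P$ and $\bar Q_t$ tends to zero, uniformly in $t\le t_n$.

STEP 8: *Length.* Honesty implies $\bar Q_t(t\in C_n)\ge1-\tau-o(1)$ uniformly in $t\le t_n$. The same therefore holds under $\bar P$, and
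$$\sup_{\mathcal R_0}E|C_n|\ge\int_0^{t_n}\bar P(t\in C_n)\,dt\ge(1-\tau-o(1))\,t_n.$$
Letting $e$ decrease to $\max\{e_1,e_2(\beta)\}$ gives the second entry in (3.1).

For the first entry, compare $P_0$ with the law of relative density $1-tD\omega_2(Y)$, which has $\alpha_0=(t,0)$. Their $n$-fold chi-square divergence is at most $\exp(Cnt^2)-1$. The same argument applies with $t_n=n^{-1/2}/\ell$. *Q.E.D.*

For the upper bounds we use two standard facts. First, the sup-norm entropy of $\mathcal H$ at radius $x$ is $O(x^{-d/s})$. Second, Lemma 19.34 of van der Vaart (1998) gives the following inequality, in which $N_{[]}$ is the $L^2(P)$ bracketing number. If every $f$ in a class satisfies $Ef^2<\sigma^2$ and $|f|\le\sigma\sqrt{m/(1+\log N_{[]}(\sigma))}$, then
$$E\sup_f|\mathbb P_mf-Ef|\lesssim m^{-1/2}\int_0^\sigma\sqrt{1+\log N_{[]}(x)}\,dx. \tag{A.6}$$

**Lemma A.2.** *The following holds outside an event of probability $O(1/n)$, uniformly on $\mathcal P$. Either Step 1 of Section 4.1 reports $\Theta$, or $\|\hat\alpha-\alpha_0\|\le r$. On $\mathcal R$ it does not report $\Theta$.*

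**Proof of Lemma A.2:** Consider the functions $c'p^J\rho(\cdot,\alpha)$ with $|c|\le1$ and $\alpha$ in the net. They are bounded by $\sqrt{BJ}$ and have second moments at most $B$. The monotonicity of $K$ and Assumption 2.1 give
$$\log N_{[]}(x)\lesssim J\log(CJ/x)+\max\{x^2,\delta\}^{-d/s}.$$
Since $s>d/2$, we have $J^2\ell/m\to0$, so (A.6) applies with a constant $\sigma$. It bounds the expected supremum by
$$Cm^{-1/2}\big(\sqrt{J\ell}+\ell+\ell\,\delta^{(1-d/s)/2}\big)\lesssim\ell\delta.$$
By McDiarmid's inequality, the supremum is $O(\ell\delta)$ with probability $1-O(1/n)$.

The net point closest to $\alpha_0$ has population moment $O(\delta)$, so it is kept on this event. This proves the first claim. Every point kept has population moment at most $2\ell^2\delta$. On $\mathcal R$, Assumption 2.2(ii) places it within $O(\ell^2\delta^{s/(s+a)})=o(r)$ of $\alpha_0$. *Q.E.D.*

From now on, condition on a first subsample for which $\|\hat\alpha-\alpha_0\|\le r$. Define
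$$\mathrm{Bias}_\theta(g,\Delta)\equiv E\big[g(X)\{K(\Delta(Y_2)-U_\theta)-K(-U_\theta)\}\big].$$
Let $\Omega_\theta$ be the population version of (4.1) or (4.2), and put $\Xi_\theta\equiv\sup_{\mathcal G}|\hat\Omega_\theta-\Omega_\theta|$.

**Lemma A.3.** *Under the choices made in Theorem 4.1 or 4.2, the following hold uniformly in $\theta$.*

*(1) On $\mathcal P$, $\sup_{\Delta\in\mathcal D}|\mathrm{Bias}_\theta(g,\Delta)|\lesssim\Omega_\theta(g)+t$ for all $g\in\mathcal G$.*

*(2) On $\mathcal P$, $E\,\Xi_\theta=o(t)$.*

*(3) On $\mathcal R_0$, $\Omega_\theta(g_0)\lesssim\ell r|\theta-\theta_0|$. On $\mathcal R$, the scan bound satisfies $\Omega_\theta(g_0)\lesssim r|\theta-\theta_0|+r^2$.*

**Proof of Lemma A.3:** We have $\mathrm{Bias}_\theta(g_0,\Delta)=\int\!\int_0^{\Delta(v)}\mu(u,v)\,du\,dv$, where
$$\mu(u,v)=f_{Y_2}(v)\,E\big[g_0(X)f_K\big(u+(\theta-\theta_0)Y_1+\hat h(v)-h_0(v)\big)\,\big|\,Y_2=v\big].$$
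On $\mathcal R$, Assumption 2.2(i) and (iii) give
$$|\mu(u,v)|\lesssim|u|+|\theta-\theta_0|+|\hat h(v)-h_0(v)|.$$
On $\mathcal R_0$ we have $E[g_0f_K(u)|Y_2]=0$ for every $u$, so $|\mu|\lesssim|\theta-\theta_0|$.

*The scan bound.* Part (1) holds because the bias is Lipschitz in $\Delta$ for the sup norm. Part (3) follows from the bounds on $\mu$ and the Cauchy–Schwarz inequality.

For (2), the functions averaged in (4.1) are bounded and have second moments $O(r^{2\kappa})$. Their bracketing numbers satisfy
$$\log N_{[]}(x)\lesssim x^{-q}+\max\{x,t^\kappa\}^{-d/(s\kappa)}.$$
Apply (A.6) with $\sigma=n^{-\iota}$ for a small fixed $\iota>0$. If $s>d/(2\kappa)$, we obtain $E\Xi_\theta\lesssim n^{-1/2-c}$, with $c>0$ independent of $e$. This is $o(t)$ for $e<1/2+c$. If $\kappa=1/2$ and $s\le d$, we obtain $E\Xi_\theta\lesssim\ell m^{-1/2}t^{(1-d/s)/2}$. This is $o(t)$ for $e<e_1$.

*The quadratic bound, part (1).* Given $\Delta\in\mathcal D$, let $\Delta_j$ be $\Pi_{b_j}\Delta$ rounded to a multiple of $\epsilon_j$, and let $\Delta_{-1}=0$. Lemma A.1 and the choice of $b_j$ give $\|\Delta-\Delta_j\|_2\lesssim\epsilon_j$.

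The function $1\{u\le\Delta_j(v)\}-1\{u\le\Delta_{j-1}(v)\}$ equals $\pm1$ on each box of some collection $\mathcal C_j$ of level-$j$ boxes, and it vanishes elsewhere. Moreover,
$$\sum_{A\in\mathcal C_j}\frac{|A|}{w_A}\le\int|\Delta_j-\Delta_{j-1}|\Big(1+\frac{|\Delta_j|+|\Delta_{j-1}|}{r}\Big)dv\lesssim\epsilon_j.$$
By the Cauchy–Schwarz inequality, this function contributes at most $C\sqrt{\epsilon_jN_j(g)}$ to the bias. Summing over $j$ leaves a remainder of order $\|\Delta-\Delta_{j_*}\|_2\lesssim t$.

*Part (3).* We have $E[g_01_A(U_\theta,Y_2)]=\int_A\mu$ and $\sum_Aw_A|A|\lesssim r\ell$. Hence $N_j(g_0)\lesssim r\ell|\theta-\theta_0|^2$. The claim follows since $\sum_j\sqrt{\epsilon_j}\lesssim\sqrt r$.

*Part (2).* Fix $j$. Write $g=c'\Phi$ with $|c|\le1$, where $\Phi$ is a fixed finite vector of bounded functions. Rotate $\Phi$ so that $N_j(g)=\sum_lc_l^2N_j(\Phi_l)$. Put
$$u_g=\sum_A\frac{w_A}{|A|}E[g1_A]\,1_A,$$
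with the indicators evaluated at $(U_\theta,Y_2)$. Since $E1_A\le B^2|A|$, we have $Eu_g^2\lesssim N_j(g)$. Hoeffding's decomposition reads
$$\hat N_j(g)-N_j(g)=2(\mathbb P_2-E)[g\,u_g]+(\text{a degenerate U-statistic}).$$

By the Cauchy–Schwarz inequality, the linear term is at most $2\sqrt{N_j(g)}\,\Xi'$ in absolute value, where
$$\Xi'^2=\sum_{l,l'}\frac{\{(\mathbb P_2-E)[\Phi_l\,u_{\Phi_{l'}}]\}^2}{N_j(\Phi_{l'})},\qquad E\,\Xi'^2\lesssim\frac1m.$$
Terms with a zero denominator have $u_{\Phi_{l'}}=0$ and are omitted.

The degenerate term is a quadratic form in $c$ with finitely many entries. Its supremum $\Xi''$ in absolute value therefore satisfies
$$E\,\Xi''^2\lesssim m^{-2}\sum_Aw_A^2\lesssim m^{-2}b_j^{-d}\,r/\epsilon_j.$$
These two bounds imply
$$\Big|\sqrt{\max\{\hat N_j(g),0\}}-\sqrt{N_j(g)}\Big|\le2\Xi'+\sqrt{\Xi''}.$$
Now use $b_j^{-d}\asymp\epsilon_j^{-d/s}(r/\epsilon_j)^{\chi-1}$ and $d/s+\chi\ge2$ to obtain
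$$E\,\Xi_\theta\lesssim\sum_j\big(m^{-2}r^\chi\epsilon_j^{2-d/s-\chi}\big)^{1/4}\lesssim\ell\big(m^{-2}r^\chi t^{2-d/s-\chi}\big)^{1/4}.$$
This is $o(t)$ when $e<e_2(\bar\beta)$. *Q.E.D.*

**Proof of Theorems 4.1 and 4.2:** By (A.6) and McDiarmid's inequality, $\hat\Lambda(g)$ and $\hat v(g)^2$ are within $C\ell^3/\sqrt m$ of their expectations, uniformly on $\mathcal G$, with probability $1-O(1/n)$. We work on this event and on that of Lemma A.2. The excluded events contribute $O(1/n)$ to the coverage error and to the expected length.

For $|\theta-\hat\theta|\le r$, put $\mathcal N_\theta=(\mathbb P_3-E)[\hat g_\theta\rho(\cdot,\theta,\hat h)]$. Given the first two subsamples, this is a centered mean of bounded i.i.d. terms, whose variance we call $v_\theta^2$. Since $E|\rho(Z,\alpha)-\rho(Z,\alpha')|\lesssim\|\alpha-\alpha'\|$,
$$v_\theta^2=\hat v(\hat g_\theta)^2-1/\ell+o(1/\ell). \tag{A.7}$$

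STEP 1: *Coverage.* We may assume that $\Theta$ is not reported. Then $|\theta_0-\hat\theta|\le r$ and $h_0-\hat h\in\mathcal D$. By (1.1),
$$E[\hat g_{\theta_0}\rho(Z,\theta_0,\hat h)]=-\mathrm{Bias}_{\theta_0}(\hat g_{\theta_0},h_0-\hat h).$$
By Lemma A.3(1) and (2), its absolute value is at most the last term in (4.3), with probability tending to one.

It remains to bound the conditional probability that $\sqrt{n-2m}\,|\mathcal N_{\theta_0}|>z\hat v$. If $v_{\theta_0}\le1/\ell$, it is $O(1/\ell)$ by Chebyshev's inequality, since $\hat v^2\ge1/\ell$. Otherwise it is at most $\tau+O(\ell/\sqrt n)$, by (A.7) and the Berry–Esseen theorem. Thus $C_n$ is honest.

STEP 2: *Order of the length.* If $s>a+d/2$, then $a(d-s)\le s^2$ and $\bar\beta=\beta>1/4$. In that case $r^2=o(t)$ for $e$ close to $1/2$. So on each class for which a length bound is claimed, Lemma A.3(3) gives
$$\Omega_\theta(g_0)\lesssim\ell r|\theta-\theta_0|+o(t).$$

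Assumption 2.2(i) gives $\hat\Lambda(g)=E[gf_K(0)Y_1]+O(\ell^{-2})$ uniformly on $\mathcal G$. Hence $g_0$ is strictly feasible, and
$$\hat v(\hat g_\theta)^2+\hat\Omega_\theta(\hat g_\theta)/t\le\sigma_P^2+o(1)+\{\Omega_\theta(g_0)+\Xi_\theta\}/t. \tag{A.8}$$

For $|\theta-\hat\theta|\le r$, the feasibility of $\hat g_\theta$ and a Taylor expansion in $\theta$ give
$$E[\hat g_\theta\rho(Z,\theta,\hat h)]=(\theta-\theta_0)\{1+O(1/\ell)\}-\mathrm{Bias}_\theta(\hat g_\theta,h_0-\hat h).$$
By Lemma A.3(1) and (A.8), the event $\theta\in C_n$ therefore implies
$$|\theta-\theta_0+\mathcal N_\theta|\le\frac{z\hat v(\hat g_\theta)}{\sqrt{n-2m}}+\frac{C|\theta-\theta_0|}{\ell}+C\ell(t+\Xi_\theta). \tag{A.9}$$
Put $x=|\theta-\theta_0|$. Since $\hat v$ is bounded, Chebyshev's and Markov's inequalities bound the probability of (A.9) by
$$C\min\{1,(nx^2)^{-1}\}+C\min\{1,\ell t/x\}. \tag{A.10}$$
Integrating over $\theta$ gives $E|C_n|\lesssim n^{-1/2}+\ell^2t$.

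STEP 3: *The constant.* Let $1/2<e<1/2+\bar\beta$. It suffices to consider sequences of laws along which $\sigma_P$ converges to some $\sigma$.

Fix $u\ne0$ and let $\theta=\theta_0+u/\sqrt n$. Then $\Omega_\theta(g_0)+\Xi_\theta=o_P(t)$, so (A.8) gives $\hat v(\hat g_\theta)\le\sigma+o_P(1)$. Let $\mathcal Z$ be standard normal. The function $v\mapsto\Pr(|u+v\mathcal Z|\le zv)$ is continuous and nondecreasing on $[0,\infty)$. By (A.7), (A.9) and the conditional central limit theorem,
$$\limsup_n\Pr(\theta_0+u/\sqrt n\in C_n)\le\Pr(|u+\sigma\mathcal Z|\le z\sigma).$$
The right side integrates over $u$ to $2z\sigma$.

By (A.10), the range $|u|>A$ contributes $O(1/A)+o(1)$ to $\sqrt nE|C_n|$. Apply the reverse Fatou lemma on $|u|\le A$ and let $A\to\infty$. *Q.E.D.*

**Proof of Corollary 4.1:** The first claim is Theorem 4.1. For the second, the dimension condition implies $d\ge3$, so $s>1$. The quantity $e_2(\beta)$ is largest at $a=0$, where it equals $s/(2s+d)+1/(d+3)$. For $s<d/(2\kappa)$ we thus have
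$$e_1<\frac1{2\kappa+1},\qquad e_2(\beta)<\frac1{2\kappa+2}+\frac1{d+3}\le\frac1{2\kappa+1}.$$
The last inequality is the dimension condition. Hence $\nu<1/2$, and Theorem 3.1 applies. *Q.E.D.*

**Proof of Proposition 5.1:** The sign of $e_1-1/2$ is that of $s-d$. For $d/2<s\le d$, the sign of $e_2(\beta)-1/2$ is that of
$$2s^2-(1-s)(2s+2a+1)\quad\text{if }d=1,\qquad s-\frac d2-\frac{(d-1)(d+2a)}4\quad\text{if }d\ge2.$$
So $\max\{e_1,e_2(\beta)\}-1/2$ has the sign of $s-s^*$. Theorem 3.1 now gives (2).

For (1), use Theorem 4.1 if $s>d$. If $s^*<s\le d$, then $d\le2$ and $e_2(\beta)>1/2$. For $d=1$, the display gives $a(1-s)<s^2$. For $d=2$, we have $a<1$ and $s>3/2$. In both cases $\bar\beta=\beta$, so Theorem 4.2 applies with the quadratic bound and $e$ slightly above $1/2$.

For (3), the lower bound is Theorem 3.1. Theorems 4.1 and 4.2 match it whenever $\bar\beta=\beta$ or $e_1\ge e_2(\beta)$. It remains to treat $d\ge5$ with $a(d-s)>s^2$. Put $x=s/d\in(1/2,1)$. Then $\beta<x(1-x)/(1+x)$. Substituting this bound shows that $e_2(\beta)\le e_1$ provided $1+x\le(d+1)x^2$. That inequality holds because $6x^2-x-1=(2x-1)(3x+1)>0$. *Q.E.D.*

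## References

Ai, C., Chen, X., 2003. Efficient estimation of models with conditional moment restrictions containing unknown functions. Econometrica, 71, 1795–1843.

Ai, C., Chen, X., Wu, Z., 2027. Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors. arXiv:2612.48573.

Arias-Castro, E., Candès, E., Helgason, H., Zeitouni, O., 2008. Searching for a trail of evidence in a maze. Annals of Statistics, 36, 1726–1757.

Chen, X., Pouzo, D., 2009. Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals. Journal of Econometrics, 152, 46–60. Cemmap working paper CWP20/09.

Chen, X., Pouzo, D., 2015. Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. Econometrica, 83, 1013–1079.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 21, C1–C68.

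Chernozhukov, V., Hansen, C., Jansson, M., 2009. Finite sample inference for quantile regression models. Journal of Econometrics, 152, 93–103.

Chernozhukov, V., Newey, W., Santos, A., 2023. Constrained conditional moment restriction models. Econometrica, 91, 709–736.

Liu, L., Mukherjee, R., Robins, J., 2020. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. Statistical Science, 35, 518–539.

Pratt, J., 1961. Length of confidence intervals. Journal of the American Statistical Association, 56, 549–567.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electronic Journal of Statistics, 3, 1305–1321.

van der Vaart, A., 1998. Asymptotic Statistics. Cambridge University Press.
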